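# Augmentation Distance Alone Limits the Downstream Gain of Graph Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Contrastive Learning (GCL) trains an encoder on augmented nodes and evaluates it on original nodes. How far can the downstream loss fall below the contrastive loss, and which property of the encoder decides this? Liu, Tang and Liu (2024) bounded the normalized gap by $2\delta+3\delta^2$, where $\delta$ is the augmentation distance, plus three variance terms and a sampling error. We show that the augmentation distance alone suffices: the gap is at most $\frac67\delta$ for every number of negative samples, and intra-class variance enters with the opposite sign. For $\delta\le1/100$ we determine the worst-case gap exactly. It equals $\frac{\delta}{6}\big(\sqrt{16-3\delta^2}-\delta\big)$, so the optimal leading coefficient is $2/3$. For every larger $\delta$ our bound is within a factor $3/2$ of the optimum. The main tool is a dimension-free inequality for the softmax matrix of the class centers.

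## 1 Introduction

GCL learns node embeddings by aligning two augmented views of a node and separating views of different nodes. Since the downstream classifier sees the original graph, the distance $\delta$ between original and augmented embeddings affects how the contrastive loss transfers.

Arora et al. (2019) compared contrastive and supervised losses through the mean classifier. Wang et al. (2022) dropped their conditional independence assumption, at the price of error terms in the intra-class variance. Liu, Tang and Liu (2024) brought $\delta$ into the comparison. For normalized ReLU encoders, $K$ classes and $M$ negative samples, their main theorem states that

$$
\begin{aligned}
\hat{\mathcal L}_{\rm CE}\ge{}&\mathcal L_{\rm NCE}-\log\frac MK-2\delta-3\delta^2-\frac12\operatorname{Var}(f(v^+)|y)\\
&-\sqrt{\operatorname{Var}(f(v^0)|y)}-e\operatorname{Var}(\mu_y)-O(M^{-1/2}).
\end{aligned}\tag{1}
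$$

They interpret (1) as saying that imperfect alignment leaves room for better downstream performance. However, (1) does not say how much room there is. Its variance terms can be of constant size at $\delta=0$, and no matching example is given. We are not aware of a later improvement in this setting. Further related work is discussed in Appendix B.

In this paper, we measure that room. Our contributions are as follows. (1) We replace all six error terms of (1) by one function of $\delta$, which is at most $\min\{\frac67\delta,\ \frac23\delta+\frac38\delta^2\}$, and we add a positive multiple of the intra-class variance to the bound. (2) We prove that this function is exactly optimal for $\delta\le1/100$, and optimal within a factor $3/2$ everywhere. (3) We deduce a mutual information bound with no Lipschitz constants and no sampling error.

## 2 Augmentation and Generalization

### 2.1 Preliminaries

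We use the setting of Liu, Tang and Liu (2024), with its sampling conventions made explicit.

**Assumption 2.1 (View Invariance and Sampling).** The label $y$ of a random original node $v^0$ is determined by $v^0$ and is uniform on $\{1,\dots,K\}$. Given $v^0$, the augmented nodes $v^1,v^2$ are independent, have the same law, and keep the label $y$. The negative samples $v_1^-,\dots,v_M^-$ are independent copies of $v^1$, independent of $(v^0,v^1,v^2)$.

The two views need not be independent given the label. We write $v^+$ for either view.

**Assumption 2.2 (ReLU Encoder).** Every embedding $f(v)$ is a Euclidean unit vector with nonnegative coordinates.

**Definition 2.3 (Losses and Augmentation Distance).** The class center averages the original view and the two augmented views:
$$\mu_y=\tfrac13\mathbb E[f(v^0)|y]+\tfrac23\mathbb E[f(v^+)|y].$$
The InfoNCE loss and the mean cross-entropy (CE) loss are
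$$
\mathcal L_{\rm NCE}=-\mathbb E\log\frac{e^{f(v^1)\cdot f(v^2)}}{\sum_{k=1}^Me^{f(v^1)\cdot f(v_k^-)}},\qquad
\hat{\mathcal L}_{\rm CE}=-\mathbb E\log\frac{e^{f(v^0)\cdot\mu_y}}{\sum_{j=1}^Ke^{f(v^0)\cdot\mu_j}}.
$$
The augmentation distance $\delta\in[0,\sqrt2]$ and the intra-class variance $V$ are given by
$$
\delta^2=\mathbb E|f(v^0)-f(v^+)|^2,\qquad V=\mathbb E\big|f(v^0)-\mathbb E[f(v^0)|y]\big|^2 .
$$
We call $\Delta=\mathcal L_{\rm NCE}-\log\frac MK-\hat{\mathcal L}_{\rm CE}$ the *gap*.

### 2.2 How Much Can Imperfect Alignment Help

The answer is expressed by the nondecreasing function
$$
\Psi(\delta)=\begin{cases}\dfrac\delta6\Big(\sqrt{16-3\delta^2}-\delta\Big),&\delta\le2/\sqrt3,\\[4pt] 4/9,&\delta>2/\sqrt3.\end{cases}
$$
Near zero, $\Psi(\delta)=\frac23\delta-\frac16\delta^2+O(\delta^3)$.

**Theorem 2.4 (Generalization from Augmentation Distance Alone).** *Under Assumptions 2.1 and 2.2, for every $K$, every $M\ge1$ and every embedding dimension,*
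$$
\hat{\mathcal L}_{\rm CE}\ \ge\ \mathcal L_{\rm NCE}-\log\frac MK-\Gamma(\delta)+\frac17V,
$$
*where*
$$
\Gamma(\delta)=\begin{cases}\Psi(\delta),&\delta\le1/100,\\[2pt] \min\big\{\frac23\delta+\frac38\delta^2,\ \Psi(\delta)+\frac18\big\},&\delta>1/100.\end{cases}
$$
*Moreover, $\Gamma(\delta)\le\frac67\delta$ and $\Gamma(\delta)\le\frac32\Psi(\delta)$ for all $\delta$.*

The proof is given in Appendices A.1–A.5. Theorem 2.4 implies (1) for every encoder. The difference is clearest at perfect alignment. There, (1) allows the normalized downstream loss to lie well below the contrastive loss, and allows more as the classes spread out. Theorem 2.4 shows that it lies *above* the contrastive loss by at least $V/7$. Thus imperfect alignment is necessary for a positive gap.

Two conventions in Assumption 2.1 can be relaxed. For unbalanced classes, the theorem holds with $\log(M\max_y p(y))$ in place of $\log(M/K)$. If the two views have the same conditional law but are dependent given $v^0$, it holds with $\Gamma(\delta)+\delta^2$, which still improves (1). Both extensions are justified in Appendix A.1.

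### 2.3 Is the Bound Optimal

**Theorem 2.5 (Matching Examples).** *For every $\delta\in[0,2/\sqrt3]$ and $K\ge2$, there are a graph, an augmentation and an encoder satisfying Assumptions 2.1 and 2.2, with augmentation distance $\delta$ and $V=0$, such that for every $M\ge1$,*
$$
\hat{\mathcal L}_{\rm CE}\le\mathcal L_{\rm NCE}-\log\frac MK-\Psi(\delta)+\frac2K .
$$

The proof is given in Appendix A.6. Let $\Delta^*(\delta)$ be the supremum of the gap over all instances with augmentation distance at most $\delta$, allowing any $K$, $M$ and dimension. The two theorems give the following.

**Corollary 2.6 (Worst-Case Gap).** *We have $\Delta^*(\delta)=\Psi(\delta)$ for $\delta\le1/100$, and $\Psi(\delta)\le\Delta^*(\delta)\le\frac32\Psi(\delta)$ for all $\delta$.*

In the matching examples, augmentation rotates every class toward one common direction. The augmented classes are then harder to separate than the original ones. The largest gap near perfect alignment therefore comes from a systematic bias of the augmentation.

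Some restriction on $\delta$ in the exact formula is necessary. Appendix A.6 shows that $\Delta^*(2/\sqrt3)>\Psi(2/\sqrt3)+0.09$, so the additive term $1/8$ cannot be lowered much. We do not claim that the threshold $1/100$ or the coefficient $1/7$ is optimal.

## 3 Information Theory Perspective

Liu, Tang and Liu (2024) also restate (1) through the mutual information $I(v^1;v^2)$. Their remainder involves the Lipschitz constant of the encoder, distances between inputs, and $O(M^{-1/2})$. All of these can be removed.

**Corollary 3.1 (CE and Mutual Information).** *Under Assumptions 2.1 and 2.2,*
$$
\hat{\mathcal L}_{\rm CE}\ge\log K-I(v^1;v^2)-\Gamma(\delta)+\tfrac17V.
$$

The proof is given in Appendix A.7. Uniform guessing has loss $\log K$. The mean classifier can improve on it by at most the information shared by the views plus $\frac67\delta$.

## 4 Conclusion

The augmentation distance alone controls how far the downstream loss can fall below the normalized InfoNCE loss. We determined the worst case exactly near perfect alignment, and within a factor $3/2$ elsewhere. Like (1), our theorem is a lower bound on the downstream loss, so it does not guarantee that a stronger augmentation helps. The exact value of $\Delta^*(\delta)$ for larger $\delta$ remains open.

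## Appendix A. Theoretical Proof

We use four standard facts. The first three are in Boucheron et al. (2013). The last is Theorem 3.3 of Wainwright and Jordan (2008), applied in the affine hull of the support.

- **Gibbs' inequality.** $\mathbb E_\pi F-\mathrm{KL}(\pi\|\rho)\le\log\mathbb E_\rho e^F$ for bounded $F$.
- **Pinsker's inequality.** $\mathrm{KL}(\pi\|\rho)\ge2\,\mathrm{TV}(\pi,\rho)^2$.
- **Hoeffding's lemma.** $\log\mathbb Ee^F\le\mathbb EF+\frac18$ if $0\le F\le1$.
- **Mean parameters.** If a random vector $U$ has finite support, the gradient of $\xi\mapsto\log\mathbb Ee^{\xi\cdot U}$ attains every point in the relative interior of the convex hull of that support.

### A.1 Decomposition of the Gap

For random vectors, write $\langle F,H\rangle=\mathbb E\,F\cdot H$, $\|F\|^2=\mathbb E|F|^2$, $\bar F=\mathbb EF$ and $\tilde F=F-\bar F$. Let $\mathcal C$ be the set of nonnegative vectors of norm at most one. It is convex, has diameter at most $\sqrt2$, and its inner products lie in $[0,1]$. Put
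$$
X=f(v^0),\quad Z=f(v^1),\quad m=\mathbb E[Z|v^0],\quad a=\mathbb E[X|y],\quad b=\mathbb E[Z|y],
$$
$$
d=a-b,\quad x=X-a,\quad z=m-b,\quad n=Z-m .
$$
Thus $\mu=b+d/3$ and $V=\|x\|^2$. Orthogonality of conditional expectations gives, for real $\alpha,\beta$,
$$
\|\alpha X-\beta Z\|^2=|\alpha\bar a-\beta\bar b|^2+\|\alpha\tilde a-\beta\tilde b\|^2+\|\alpha x-\beta z\|^2+\beta^2\|n\|^2. \tag{2}
$$
In particular, $\delta^2=\|d\|^2+\|x-z\|^2+\|n\|^2$.

Let $\zeta=|z|^2+|n|^2-|x|^2$. Since $|X|=|Z|=1$,
$$
\mathbb E[|z|^2+|n|^2\mid y]=1-|b|^2,\qquad \mathbb E[\zeta\mid y]=|a|^2-|b|^2=2b\cdot d+|d|^2. \tag{3}
$$

Define $R(F,H)=\mathbb E\log\mathbb E'e^{F\cdot H'}-\bar F\cdot\bar H$, where $\mathbb E'$ averages over an independent copy $H'$ of $H$. Jensen's inequality gives $R\ge0$ and $R(X,\mu)\ge R(a,\mu)$. It also gives
$$
\mathcal L_{\rm NCE}-\log M\le\mathcal L_\infty:=-\|m\|^2+|\bar b|^2+R(Z,Z).
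$$
By definition,
$$
\hat{\mathcal L}_{\rm CE}-\log K=-\langle a,\mu\rangle+\bar a\cdot\bar\mu+R(X,\mu).
$$
Set $G=\mathcal L_\infty-\hat{\mathcal L}_{\rm CE}+\log K$. Using $\|m\|^2=|\bar b|^2+\|\tilde b\|^2+\|z\|^2$, we obtain
$$
\Delta\le G\le Q-\|z\|^2+R(Z,Z)-R(a,\mu),\qquad Q:=\big\langle\tilde a-\tilde b,\ \tfrac13\tilde a+\tilde b\big\rangle. \tag{4}
$$
We will bound the right side of (4) by $\Gamma(\delta)-V/7$.

Class balance and independence of the views are used only to derive (4). For unbalanced classes, use $\sum_je^{X\cdot\mu_j}\ge\mathbb E'e^{X\cdot\mu'}/\max_yp(y)$. For dependent views, Cauchy–Schwarz gives $\mathbb E f(v^1)\cdot f(v^2)\ge\|m\|^2-\|n\|^2\ge\|m\|^2-\delta^2$. These yield the two extensions in Section 2.2.

The term $Q$ has an exact expression. For $0<t\le1$, let
$$
\Psi_t(\delta)=\frac{\|(1+t/3)X-(1-t)Z\|^2}{4t}=\frac49t+\Big(\frac1{4t}-\frac16-\frac t{12}\Big)\delta^2 .
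$$
For $\delta>0$, the minimum over $t$ is $\Psi(\delta)$, attained at $t=\min\{1,\,3\delta/\sqrt{16-3\delta^2}\}$. A difference of squares gives
$$4tQ=\|(1+\tfrac t3)\tilde a-(1-t)\tilde b\|^2-\|(1-\tfrac t3)\tilde a-(1+t)\tilde b\|^2.$$
Hence, by (2),
$$
\begin{aligned}
Q=\Psi_t(\delta)-\frac1{4t}\Big\{&|(1+\tfrac t3)\bar a-(1-t)\bar b|^2+\|(1-\tfrac t3)\tilde a-(1+t)\tilde b\|^2\\
&+\|(1+\tfrac t3)x-(1-t)z\|^2+(1-t)^2\|n\|^2\Big\}.
\end{aligned}\tag{5}
$$
The remaining task is to control the nonlinear term $R(Z,Z)-R(a,\mu)$.

### A.2 Reduction to Class Centers

**Lemma A.1 (Softmax Column Weights).** *Let $U$ have law $\rho$ on $\mathcal C$, and define*
$$
\Lambda(\xi)=\log\mathbb Ee^{\xi\cdot U},\qquad w(\xi)=\mathbb Ee^{\xi\cdot U-\Lambda(U)},\qquad h(\xi)=\nabla w(\xi)/w(\xi).
$$
*For every $\xi\in\mathcal C$, we have $h(\xi)\in\mathcal C$ and*
$$
-1\le\log w(\xi)\le\xi\cdot h(\xi)-|h(\xi)|^2\le\tfrac14,\qquad\nabla^2\Lambda(\xi)\preceq\tfrac12I,\qquad\nabla^2w(\xi)\preceq I.
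$$

*Proof.* Fix $\xi$. Let $\pi$ have density $e^{\xi\cdot U-\Lambda(U)}/w$ with respect to $\rho$. Its mean is $h$, so $h\in\mathcal C$, and
$$\log w=\xi\cdot h-\mathbb E_\pi\Lambda(U)-\mathrm{KL}(\pi\|\rho).$$
Jensen's and Gibbs' inequalities give $\mathbb E_\pi\Lambda(U)\ge\Lambda(h)\ge|h|^2-\mathrm{KL}(\pi\|\rho)$. Therefore
$$\log w\le\xi\cdot h-|h|^2\le|h|(1-|h|)\le\tfrac14.$$
The lower bound follows from $\xi\cdot U\ge0$ and $\Lambda(U)\le1$.

The matrix $\nabla^2\Lambda$ is the covariance of a law on a set of diameter at most $\sqrt2$, so it is at most $\frac12I$.

Finally, $\nabla^2w=w\,\mathbb E_\pi UU^\top$. For independent $U,U'\sim\pi$,
$$\|\mathbb E_\pi UU^\top\|_{\rm F}^2=\mathbb E(U\cdot U')^2\le\mathbb E\,U\cdot U'=|h|^2.$$
So the operator norm of $\nabla^2w$ is at most $w|h|\le|h|e^{1-|h|}\le1$. ∎

**Lemma A.2 (Passing to Class Centers).** $R(Z,Z)\le R(b,b)+\frac34(\|z\|^2+\|n\|^2)$.

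*Proof.* Let $\rho_0$ and $\rho_1$ be the laws of $b$ and $Z$, and put $\rho_r=(1-r)\rho_0+r\rho_1$. Let $\Lambda_r,w_r$ be the functions of Lemma A.1 for $\rho_r$. Differentiating both occurrences of $\rho_r$ gives
$$
\frac{\rm d}{{\rm d}r}\int\Lambda_r\,{\rm d}\rho_r=\mathbb E\big[(\Lambda_r+w_r)(Z)-(\Lambda_r+w_r)(b)\big].
$$
The Hessian of $\Lambda_r+w_r$ is at most $\frac32I$ on $\mathcal C$, and $\mathbb E[Z-b|y]=0$. Taylor's theorem bounds the derivative by $\frac34\|Z-b\|^2$. Integrate over $r\in[0,1]$ and use $\bar Z=\bar b$. ∎

### A.3 An Inequality for the Softmax Matrix

From now on, $\Lambda$ refers to the law of $b$. Let $i,j$ be independent random labels, and put
$$p_{ij}=e^{b_i\cdot b_j-\Lambda(b_i)},\qquad w_j=\mathbb E_ip_{ij},\qquad g_i=\mathbb E_jp_{ij}b_j,\qquad h_j=\frac{\mathbb E_ip_{ij}b_i}{w_j}.$$
Then $g_i=\nabla\Lambda(b_i)$, and $w_j,h_j$ are the functions of Lemma A.1 evaluated at $b_j$. We regard $w,g,h$ as functions of the label $y$. Since $\mathbb E_jp_{ij}=1$,
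$$
\mathbb Ew=1,\qquad\mathbb E[wh]=\bar b,\qquad\bar g=\mathbb E[wb]=\bar b+u,\quad\text{where }u:=\mathbb E[(w-1)b].
$$
Define
$$
J=\langle b,g-\bar b\rangle=\langle b,wh-\bar b\rangle,\qquad S=J-\tfrac12\bar b\cdot u,\qquad\Omega=\mathbb E(w-1)(1-|b|^2),
$$
$$
A=\tfrac12(w-1)b-\tfrac34(g-\bar b)-\tfrac14(wh-\bar b).
$$
These definitions give
$$
\bar A=-\tfrac14u,\qquad\langle b,A\rangle=-J-\tfrac12\Omega. \tag{6}
$$

**Lemma A.3 (Softmax Inequality).** *We have $J,S\ge0$ and*
$$
\|A\|^2+\tfrac14\mathbb E(w-1)^2(1-|b|^2)\le\tfrac{11}{12}S. \tag{7}
$$
*Also $\mathbb E(w-1)^2\le\frac{16}7S$ and $\|h-\bar b\|^2\le2S$.*

*Proof.* For a vector $\xi$ with positive and negative parts $\xi_\pm$, let $N(\xi)=\max\{|\xi_+|,|\xi_-|\}$. This is a norm. It satisfies $|\xi|^2\le2N(\xi)^2$, and $|c\cdot\xi|\le|c|N(\xi)$ for nonnegative $c$.

The means of two laws on $\mathcal C$ differ by their total variation distance times a difference of two points of $\mathcal C$. Pinsker's inequality therefore gives, for any $\mathcal C$-valued variable $U$,
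$$
\mathrm{KL}(\pi\|\pi')\ge2N(\mathbb E_\pi U-\mathbb E_{\pi'}U)^2. \tag{8}
$$

*Lower bound on $S$.* Put $\ell=\log w\in[-1,\frac14]$ and $\varphi=(w-1)\ell\ge0$. Then
$$
J=\mathbb E_{ij}(p_{ij}-1)\log p_{ij}=\mathbb E\varphi+\mathbb E_{ij}\,p_{ij}\log\frac{p_{ij}}{w_j}+\mathbb E_{ij}\log\frac{w_j}{p_{ij}} .
$$
For fixed $i$, the second term is a relative entropy between laws of $j$ under which $b_j$ has means $g_i$ and $\bar g$. For fixed $j$, the third is a relative entropy between laws of $i$ under which $b_i$ has means $\bar b$ and $h_j$. By (8),
$$
J\ge\mathbb E\big[\varphi+2N(g-\bar g)^2+2N(h-\bar b)^2\big]\ge0.
$$
The point $\bar g=\mathbb E[wb]$ is a convex combination of the $b_j$ with positive weights. Hence $\bar g=\nabla\Lambda(\xi_0)$ for some $\xi_0$, and
$$
J-\bar b\cdot u=\langle b,g-\bar g\rangle=\mathbb E\,(b-\xi_0)\cdot\big(\nabla\Lambda(b)-\nabla\Lambda(\xi_0)\big)\ge4\,\mathbb EN(g-\bar g)^2 .
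$$
The last step uses (8) twice: the integrand is the sum of the two relative entropies between the exponential tilts with parameters $b$ and $\xi_0$.

Averaging the last two displays gives
$$
S\ge\mathbb E\big[\tfrac12\varphi+3N(g-\bar g)^2+N(h-\bar b)^2\big]\ge\mathbb E\big[\tfrac12\varphi+4N(s)^2\big], \tag{9}
$$
where $s=\frac34(g-\bar g)+\frac14(h-\bar b)$ and we used the convexity of $N^2$.

The logarithmic mean $L=(w-1)/\ell$, with $L=1$ at $w=1$, satisfies $L\le(w+1)/2=1+\ell L/2$. Hence
$$
(w-1)^2=L\varphi\le\frac{2\varphi}{2-\ell}\le\frac87\varphi. \tag{10}
$$
Inequalities (9) and (10) prove the last two claims of the lemma.

*Upper bound on $A$.* We have $A+\frac34u=\frac12(w-1)(b-\frac12h)-s$. By (6), $\|A+\frac34u\|^2=\|A\|^2+\frac3{16}|u|^2$. So the left side of (7) is at most $\mathbb E\Theta$, where
$$
\Theta=\tfrac14(w-1)^2\big(1-b\cdot h+\tfrac14|h|^2\big)-(w-1)(b-\tfrac12h)\cdot s+|s|^2 .
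$$
The middle term is at most
$$|w-1|(1+\tfrac12|h|)N(s)\le\tfrac3{20}(w-1)^2(1+\tfrac12|h|)^2+\tfrac53N(s)^2.$$
Lemma A.1 gives $b\cdot h\ge\ell+|h|^2$, so
$$
1-b\cdot h+\tfrac14|h|^2+\tfrac35(1+\tfrac12|h|)^2\le\tfrac85-\ell+\tfrac35|h|(1-|h|)\le\tfrac74-\ell .
$$
Using (10), $|s|^2\le2N(s)^2$ and $\ell\ge-1$, we conclude that
$$
\Theta\le\frac{7/4-\ell}{2-\ell}\cdot\frac\varphi2+\frac{11}3N(s)^2\le\frac{11}{12}\Big(\frac\varphi2+4N(s)^2\Big).
$$
Now (7) follows from (9). ∎

### A.4 Linearization of the Gap

For a vector function $F$ of the label, define the quadratic form
$$B(F)=\mathbb E(w-1)|F|^2-\mathbb E_{ij}(p_{ij}-1)F_i\cdot F_j.$$

**Lemma A.4 (Linearized Gap).** *We have $B(F)\le\frac38\|F\|^2+|\bar F|^2$ for every $F$, and*
$$
G\le Q+\frac43\langle d,A\rangle+\frac13B(d)+\mathbb E\Big[\frac34|n|^2-\frac14|z|^2+\frac{1-w}3\zeta\Big]. \tag{11}
$$

*Proof.* The symmetric form $k(F,H)=\mathbb E_{ij}e^{b_i\cdot b_j}F_i\cdot H_j$ is positive semidefinite, by the power series of the exponential. It satisfies $k(F,F)\le\mathbb E[D|F|^2]$, where $D=e^{\Lambda(b)}\in[1,e]$. Take $H=\sqrt e\,F/D$. Polarization gives
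$$
-\mathbb E_{ij}p_{ij}F_i\cdot F_j=-\frac{k(H,F)}{\sqrt e}\le\frac{k(H-F,H-F)}{4\sqrt e}\le\mathbb E\Big[\frac{(\sqrt e-D)^2}{4\sqrt eD}|F|^2\Big]\le\sinh^2(\tfrac14)\|F\|^2 .
$$
Since $w\le e^{1/4}$ and $e^{1/4}-1+\sinh^2(\frac14)<0.35$, the bound on $B$ follows.

Next, for each $i$, bound the convex function $(\theta_j)_j\mapsto\log\mathbb E_je^{\theta_j}$ from below by its tangent at $\theta_j=b_i\cdot b_j$. This gives
$$
R(b,b)-R(a,\mu)\le-\mathbb E_{ij}(p_{ij}-1)(a_i\cdot\mu_j-b_i\cdot b_j).
$$
Since $a_i\cdot\mu_j-b_i\cdot b_j=d_i\cdot b_j+\frac13b_i\cdot d_j+\frac13d_i\cdot d_j$, the right side equals
$$
-\big\langle d,\ (g-\bar b)+\tfrac13(wh-\bar b)\big\rangle-\tfrac13\mathbb E_{ij}(p_{ij}-1)d_i\cdot d_j .
$$
The second vector in the inner product is $\frac23(w-1)b-\frac43A$. By (3), the whole expression is therefore
$$\tfrac43\langle d,A\rangle+\tfrac13B(d)-\tfrac13\mathbb E(w-1)\zeta.$$
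Combine this with (4) and Lemma A.2. ∎

### A.5 Proof of Theorem 2.4

**Step 1: $G\le\frac23\delta+\frac38\delta^2-0.16V$ for $\delta\le\frac12$.**

Put $b^*=b-2\bar b$. Then $\|b^*\|=\|b\|$, and (6) gives $\langle b^*,A\rangle=-S-\frac12\Omega$. By (7),
$$
\|b^*+2A\|^2\le1-\mathbb E\big[w^2(1-|b|^2)\big]-\tfrac13S\le1 .
$$
By (3),
$$Q=\tfrac43\langle d,\tilde b\rangle+\tfrac13\|\tilde d\|^2=\tfrac23\langle d,b^*\rangle-\tfrac13|\bar d|^2+\tfrac13\mathbb E\zeta.$$
Let $r=\|d\|\le\delta$. Lemma A.4 and Cauchy–Schwarz, applied to $\langle d,b^*+2A\rangle$, yield
$$
G\le\frac23r+\frac18r^2+\mathbb E\Big[\frac34|n|^2-\frac14|z|^2+\frac{2-w}3\zeta\Big].
$$
Put $c=\frac{2-w}3-\frac14$. Lemma A.1 gives $|c|\le0.3$. The integrand equals
$$
(1+c)|n|^2+c|z-x|^2+2c\,x\cdot(z-x)-\tfrac14|x|^2,
$$
which is at most $(1+c)(|n|^2+|z-x|^2)-(\frac14-c^2)|x|^2$. By (2),
$$
G+0.16V\le\tfrac23r+\tfrac18r^2+\tfrac{13}{10}(\delta^2-r^2).
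$$
For $\delta\le\frac12$ we have $\frac23(\delta-r)\ge\frac43\delta(\delta-r)$. So $\frac23\delta+\frac38\delta^2$ exceeds the right side by at least
$$\tfrac{49}{120}\delta^2-\tfrac43\delta r+\tfrac{47}{40}r^2.$$
This form has negative discriminant and is nonnegative, which proves Step 1. It also settles $\delta=0$, so we assume $\delta>0$ below.

**Step 2: $G\le\Psi(\delta)+\frac18-\frac49V$ for all $\delta$.**

Hoeffding's lemma gives $R(Z,Z)\le\frac18$, and $R(a,\mu)\ge0$. Take the minimizing $t$ in (5). Then (4) gives
$$
G\le\Psi(\delta)+\frac18-\Big(\frac{\|(1+t/3)x-(1-t)z\|^2}{4t}+\|z\|^2\Big).
$$
By Cauchy–Schwarz, the expression in parentheses is at least
$$\frac{(1+t/3)^2}{4t+(1-t)^2}\|x\|^2=\Big(\frac{1+t/3}{1+t}\Big)^2V\ge\frac49V.$$

**Step 3: $G\le\Psi(\delta)-0.23V$ for $\delta\le\frac1{100}$.**

Take $t=3\delta/\sqrt{16-3\delta^2}\le0.00751$, and set
$$
\tau=\frac{4t}{3-t}\le0.0101,\qquad\tau'=\frac{4t}{3-t}+\frac{4t}{3+t}\in[1.99\tau,\,2\tau],\qquad d_0=\tau b-\tau'\bar b,\qquad\eta=d-d_0 .
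$$
The first two squares in (5) are $(1+\frac t3)^2|\bar\eta|^2$ and $(1-\frac t3)^2\|\tilde\eta\|^2$. Also $(1-t)^2/(4t)\ge32$. With $\gamma=(1+\frac t3)/(1-t)\ge1$, we get
$$
Q\le\Psi(\delta)-\frac{1-t/3}{3\tau}\|\eta\|^2-32\|z-\gamma x\|^2-32\|n\|^2. \tag{12}
$$

We now expand the terms of (11) containing $d$ around $d_0$. From (6) and the definition of $B$,
$$
\langle d_0,A\rangle=-\tau J-\tfrac\tau2\Omega+\tfrac{\tau'}4\,\bar b\cdot u,\qquad B(d_0)=-\tau^2J-\tau^2\Omega-\tau\tau'\,\bar b\cdot u .
$$
Substituting $\bar b\cdot u=2(J-S)$ gives
$$
\begin{aligned}
\tfrac43\langle d_0,A\rangle+\tfrac13B(d_0)&=\frac{2\tau'(1-\tau)-4\tau-\tau^2}3J-\frac{2\tau'(1-\tau)}3S-\frac{2\tau+\tau^2}3\Omega\\
&\le-1.31\,\tau S+0.01\big(\|z\|^2+\|n\|^2\big).
\end{aligned}\tag{13}
$$
Here the coefficient of $J\ge0$ is nonpositive, and $-\Omega\le\|z\|^2+\|n\|^2$ by (3).

Next, $B(d)=B(d_0)+\langle\eta,A_1\rangle+B(\eta)$, where
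$$
\begin{aligned}
A_1&=(w-1)(2\tau b-\tau'\bar b)-\tau(g-\bar b)-\tau(wh-\bar b)\\
&=\tfrac43\tau A+(w-1)\big(\tfrac43\tau b-\tau'\bar b-\tfrac23\tau h\big)-\tfrac23\tau(h-\bar b).
\end{aligned}
$$
In the last line, the vector multiplying $w-1$ is a difference of nonnegative vectors of norms at most $\frac43\tau$ and $\frac83\tau$. Its norm is therefore at most $\frac{\sqrt{80}}3\tau\le3\tau$. Lemma A.3 gives
$$
\|A_1\|\le\Big(\tfrac43\sqrt{\tfrac{11}{12}}+3\sqrt{\tfrac{16}7}+\tfrac23\sqrt2\Big)\tau\sqrt S\le7\tau\sqrt S,\qquad\text{so}\quad\big\|\tfrac43A+\tfrac13A_1\big\|\le1.301\sqrt S .
$$
Lemma A.4 gives $\frac13B(\eta)\le\frac{11}{24}\|\eta\|^2$, and we have $\frac{1-t/3}{3\tau}-\frac{11}{24}\ge\frac{0.327}\tau$.

Insert these estimates, (12) and (13) into (11). The terms containing $\eta$ or $S$ sum to at most
$$
-\frac{0.327}\tau\|\eta\|^2+1.301\|\eta\|\sqrt S-1.31\,\tau S .
$$
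This is nonpositive because $1.301^2<4\cdot0.327\cdot1.31$. The total coefficient of $|n|^2$ is negative, so those terms may also be dropped.

With $\kappa=0.24-\frac{1-w}3\in[0.02,\,0.34]$, what remains is
$$
G\le\Psi(\delta)-\mathbb E\big[32|z-\gamma x|^2+\kappa|z|^2+(0.24-\kappa)|x|^2\big].
$$
Minimizing over $z$ and using $\gamma\ge1$ shows that the integrand is at least
$$\Big(\frac{32\kappa}{32+\kappa}+0.24-\kappa\Big)|x|^2=\Big(0.24-\frac{\kappa^2}{32+\kappa}\Big)|x|^2\ge0.23|x|^2.$$

**Step 4: Combining the bounds.**

On $[0,\sqrt2]$ we have $\Psi(\delta)\le\frac23\delta-\frac16\delta^2$. For $\delta\ge\frac12$, this gives
$$\Psi(\delta)+\tfrac18\le\min\big\{\tfrac23\delta+\tfrac38\delta^2,\ \tfrac56\delta\big\}.$$
Steps 1–3 therefore show that, for all $\delta$,
$$
G\le\Gamma(\delta)-\tfrac17V. \tag{14}
$$
Since $\Delta\le G$, the main inequality follows.

For $\delta\le\frac12$ we have $\Gamma(\delta)\le\frac{41}{48}\delta$. Hence $\Gamma(\delta)\le\frac67\delta$ everywhere.

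For $\delta\le0.44$, we have $\Gamma(\delta)\le0.84\delta$ and $\Psi(\delta)\ge0.58\delta$. For $\delta\ge0.44$, we have $\Psi(\delta)\ge\frac14$ and $\Gamma(\delta)\le\Psi(\delta)+\frac18$. In both cases $\Gamma(\delta)\le\frac32\Psi(\delta)$. ∎

### A.6 Proof of Theorem 2.5

Choose $\theta\in[0,\arccos\frac13]$ with $2-2\cos\theta=\delta^2$, and put
$$
\sigma=\frac\pi2+\arctan\Big(\frac12\tan\frac\theta2\Big),\qquad\alpha=\frac{\sigma+\theta}2,\qquad\beta=\frac{\sigma-\theta}2 .
$$
The angle $\alpha$ increases with $\theta$ and equals $\pi/2$ when $\cos\theta=\frac13$. Hence $0\le\beta\le\alpha\le\pi/2$.

Let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis. Take a graph with one isolated node per class, whose feature is $\cos\alpha\,\mathbf e_0+\sin\alpha\,\mathbf e_y$. The augmentation changes this feature to $\cos\beta\,\mathbf e_0+\sin\beta\,\mathbf e_y$. The encoder applies ReLU and normalization, which fix all these vectors. Both assumptions hold, the augmentation distance is $\delta$, and $V=0$.

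Positive pairs have similarity one, and negative pairs have similarity at least $\cos^2\beta$. Thus
$$\mathcal L_{\rm NCE}-\log M\ge-\sin^2\beta.$$
The correct downstream logit exceeds each other logit by $q=\frac13\sin\alpha(\sin\alpha+2\sin\beta)\in[0,1]$. Thus
$$\hat{\mathcal L}_{\rm CE}-\log K=-q+\log\Big(1+\frac{e^q-1}K\Big)\le-q+\frac2K.$$
It follows that $\Delta\ge q-\sin^2\beta-2/K$. Finally, by the choice of $\sigma$,
$$
\begin{aligned}
q-\sin^2\beta&=\tfrac13\big[2\sin\theta\sin\sigma-(1-\cos\theta)(1+\cos\sigma)\big]\\
&=\tfrac13\Big[\sqrt{4\sin^2\theta+(1-\cos\theta)^2}-(1-\cos\theta)\Big]=\Psi(\delta).\qquad∎
\end{aligned}
$$

*An example at large distance.* Take $X=\mathbf e_y$ and $Z=\frac13\mathbf e_y+\frac{\sqrt8}3\mathbf e'$, where each view chooses $\mathbf e'$ uniformly and independently from two additional basis vectors. Then $\delta=2/\sqrt3$. As $M,K\to\infty$,
$$
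\mathcal L_{\rm NCE}-\log M\to-\frac59+\log\frac{1+e^{8/9}}2,\qquad\hat{\mathcal L}_{\rm CE}-\log K\to-\frac59 .
$$
The gap tends to $\frac49+\log\cosh\frac49>\Psi(2/\sqrt3)+0.09$.

### A.7 Proof of Corollary 3.1

Fix $v^1$. Apply Gibbs' inequality to $v^2\mapsto f(v^1)\cdot f(v^2)$, taking $\pi$ to be the conditional law of $v^2$ and $\rho$ its marginal law. Averaging over $v^1$ gives the standard bound $\mathcal L_\infty\ge-I(v^1;v^2)$. Since $\hat{\mathcal L}_{\rm CE}=\log K+\mathcal L_\infty-G$, the claim follows from (14). ∎

## Appendix B. Related Work

**Lower bounds on the downstream loss.** The problem, the augmentation distance and the mixed class centers are due to Liu, Tang and Liu (2024). Their proof builds on Wang et al. (2022), whose lower bound loses $\sqrt{\operatorname{Var}}+\frac12\operatorname{Var}+O(M^{-1/2})$, where $\operatorname{Var}$ is the intra-class variance. When positive pairs are independent given the label, Zhang et al. (2025) reduce this error to $\frac12\operatorname{Var}+e/\sqrt M$. Under the same independence assumption, Bao et al. (2022) obtain a variance-free error that tends to $2\log\cosh1$ for unit-norm features.

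The last three results allow signed features. They evaluate the classifier on the same distribution as the contrastive anchors, so they do not measure the shift between original and augmented nodes. At $\delta=0$ there is no shift, and for ReLU encoders Theorem 2.4 replaces the negative terms of Wang et al. (2022) by $+V/7$.

**Upper bounds on the downstream loss.** Cui et al. (2025) bound the supervised risk from above using distances between augmented views. Wang et al. (2026) do so using the discrepancy between mean positive embeddings and class centers. These results concern the opposite direction and complement ours.

**Techniques.** Passing to class means by Jensen's inequality goes back to Arora et al. (2019), and the limit loss $\mathcal L_\infty$ was studied by Wang and Isola (2020). Lemma A.2 is in the spirit of the reverse Jensen argument of Wang et al. (2022), but moves anchors and negative samples together. The sharp constant comes from the column-weight bound in Lemma A.1 and from Lemma A.3, which we have not seen in earlier work.
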